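# Parisi free energy from integer numbers of real replicas in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field equations of Janiš and Zdeborová for $n$ real replicas of the Sherrington–Kirkpatrick model, and ask how close their solutions come to the true free energy when $n$ remains an integer. At every positive temperature below the de Almeida–Thouless line we construct exact solutions whose free energies converge to that of Parisi. The replicas occupy the leaves of a tree of large depth $k$ and sufficiently large branching, and the error of these solutions is of exact order $k^{-2}$. Parisi's function emerges as the distribution of the overlap susceptibility over the levels of the tree. The proof takes as input the Parisi formula and Lopatto's recent description of the Parisi measure. Without this input we show that, in the whole spin-glass phase, two replicas admit a solution with both a split overlap and a positive overlap susceptibility.

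## I. Introduction

The free energy of the Sherrington–Kirkpatrick (SK) model [1] is given by Parisi's formula [2–4]. The parameters of this formula originate as sizes of blocks of replicas, continued analytically to values between zero and one. It is natural to look for a description in which every replica is an actual copy of the system.

Janiš and Zdeborová [5] derived a mean-field free energy for $n$ such copies. Its order parameters are the overlaps $q^{ab}$ of local magnetizations and the overlap susceptibilities $\chi^{ab}$. The disorder enters through a single Gaussian vector, as in the original SK solution. For $n=2$ they concluded that a splitting of $q^{ab}$ and a nonzero $\chi^{12}$ exclude each other, and they took $q^{ab}$ constant from then on. Integer $n$ then left the ground-state energy at its incorrect SK value, and they reached Parisi's scheme by continuing to $n<1$.

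The aim of this paper is to find out what the same equations can achieve if $n$ stays an integer and both matrices are left free. The answer is that they reach the exact free energy as $n\to\infty$. At any positive temperature below the de Almeida–Thouless (AT) line [6] we prove three results.

* Two replicas have a solution of the type excluded in Ref. [5] (Theorem 1).
* Replicas arranged on large finite trees have exact solutions that approach Parisi's free energy and order parameter (Theorem 2).
* The exact free energy is the optimum of the functional of Ref. [5] over integer $n$ and over ultrametric matrices $q+\chi$ with off-diagonal entries in the support of the Parisi measure (Theorem 3).

The closest precursor is the formal calculation of De Dominicis, Gabay and Orland [7]. They sent nested block sizes to infinity and obtained Sompolinsky's functional [8], whose one-level case is the solution of Sommers [9]. Our limiting functional is the discrete form of theirs. Two real replicas with a constrained overlap were treated by the replica method in Ref. [10].

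On the rigorous side, Subag [11] exploited the fact that overlaps in the Parisi support can be imposed on many replicas at no cost. Huang and Sellke [12] applied a replica-symmetry-breaking bound to a tree of real replicas and obtained the extended zero-temperature functional of Ref. [13]. Theorem 3 combines these two ideas with a bound that uses no replica-symmetry breaking. Such arguments produce trial matrices. Our main contribution is to produce solutions of the unconstrained equations at finite $n$, with two-sided error bounds. Theorems 2 and 3 rely on the recent preprints of Lopatto [14,15].

The paper is organized as follows. Section II introduces the equations and the facts we use about the Parisi solution. Section III treats two replicas. Section IV evaluates the free energy on trees, and Sec. V finds its stationary points. Section VI interprets the order parameters, and Sec. VII contains the conclusions.

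## II. Replicated free energy and the Parisi solution

### A. Mean-field equations

The SK model has Gibbs weight $\exp(\beta N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i)$, with $0<\beta<\infty$ and $h\ge0$. The letter $g$ always denotes a standard Gaussian variable. We work with pressures, that is, free-energy densities multiplied by $-\beta$. The exact pressure is $P=\lim N^{-1}\mathbb E\ln Z_N$.

Let $q$ be a positive semidefinite $n\times n$ matrix, and let $\eta$ be a centered Gaussian vector with covariance $q$. Let $\chi$ be symmetric with $\chi^{aa}=1-q^{aa}$. The averaged functional of Ref. [5], Sec. III C, is

$$
p_n(q,\chi)=\frac1n\mathbb E\ln\sum_{S\in\{\pm1\}^n}e^{\frac{\beta^2}2S\cdot\chi S+\sum_aS^a(h+\beta\eta^a)}-\frac{\beta^2}{4n}\operatorname{Tr}\chi(\chi+2q).\tag{1}
$$

Let $\langle\cdot\rangle$ be the average over $S$ in (1). For positive definite $q$, Gaussian integration by parts shows that stationarity in $q$ and in the off-diagonal part of $\chi$ is equivalent to

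$$
q^{ab}=\mathbb E\langle S^a\rangle\langle S^b\rangle,\qquad \chi^{ab}=\mathbb E\langle S^aS^b\rangle-q^{ab}.\tag{2}
$$

A *solution* is any pair satisfying (2). No external coupling between the replicas is present.

For $n=1$, Eq. (2) reads $q=\mathbb E\tanh^2(h+\beta\sqrt q\,g)$, which has at most one positive root [16]. Let $q_{SK}$ be its largest root and $p_{SK}=p_1(q_{SK})$. Throughout the paper we assume that we are in the spin-glass phase,

$$
\beta^2\,\mathbb E\cosh^{-4}(h+\beta\sqrt{q_{SK}}\,g)>1.\tag{3}
$$

For $h=0$ this means $\beta>1$. The constants $c,C>0$ depend only on $\beta$ and $h$.

### B. Parisi solution

For a distribution function $x$ on $[0,1]$, let $\Phi$ solve

$$
\Phi_s+\tfrac{\beta^2}2(\Phi_{yy}+x(s)\Phi_y^2)=0,\qquad\Phi(1,y)=\ln2\cosh y.
$$

With $\zeta(ds)=x(s)\,ds$, put

$$
\mathcal P(\zeta)=\Phi(0,h)-\frac{\beta^2}2\int s\,\zeta(ds).\tag{4}
$$

Then $P=\min\mathcal P$ [3,4], and the minimizer is unique [17]. From now on $x$ denotes this minimizer, and a star marks the quantities built from it. The measure $dx$ is the Parisi measure.

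For a Brownian motion $W$, let $dX=\beta^2\Phi_y\,\zeta(ds)+\beta\,dW$ with $X_0=h$. Evaluating derivatives at $(s,X_s)$, define

$$
m_s=\Phi_y,\quad G(s)=\mathbb Em_s^2-s,\quad A(s)=\beta^4\mathbb E\Phi_{yyy}^2,\quad B(s)=2\beta^4\mathbb E\Phi_{yy}^3.
$$

We use the following standard facts [17,18], collected in Sec. 2 of Refs. [14,15]. The function $\Phi^*$ is even in $y$. Its $y$-derivatives of positive order are bounded and continuous, with $|\Phi^*_y|\le1$ and $0<\Phi^*_{yy}\le1$. Moreover $dm^*=\beta\Phi^*_{yy}\,dW$, and

$$
G_*'=\beta^2\mathbb E(\Phi^*_{yy})^2-1,\qquad G_*''=A_*-xB_*,\tag{5}
$$

the second identity holding in integrated form. Finally, $G_*$ vanishes on the support of the Parisi measure.

Under (3) the Parisi measure is not a point mass [19]. Theorem 1.1 of Ref. [14] for $h=0$, and Theorem 1.1 of Ref. [15] for $h>0$, then give the following.

**(L)** *The support of the Parisi measure is an interval $[q_-,q_+]$ with $q_-<q_+<1$, and $q_-=0$ if and only if $h=0$. There is an atom at $q_+$.*

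We record two consequences. On $[0,q_-]$ the function $G_*$ is convex and has a double zero at $q_-$, so $G_*\ge0$ there. Inside the support $A_*=xB_*$, so the atom gives $A_*(q_+)<B_*(q_+)$. If $h=0$, evenness also gives $A_*(0)=0<B_*(0)$.

We can therefore fix $0<\epsilon<\min\{(q_+-q_-)/2,\,1-q_+\}$ such that

$$
\max_IA_*<\min_IB_*\tag{6}
$$

for $I=I_+=[q_+-\epsilon,q_++\epsilon]$ and, if $h=0$, for $I=I_0=[0,\epsilon]$. By (5),

$$
G_*'<0\quad\text{and}\quad G_*<0\qquad\text{on }(q_+,q_++\epsilon].\tag{7}
$$

## III. Two real replicas

In this section $q^{11}=q^{22}=q_0$, $q^{12}=q_1$ and $\chi^{12}=\chi$.

**Theorem 1.** *(a) Under (3), Eqs. (2) with $n=2$ have a solution with $q_0>q_1>0$ and $\chi>0$.*

*(b) For $h=0$ and $\theta=1-1/\beta\downarrow0$ there is such a solution with*

$$
q_0\sim\theta,\qquad q_1\sim\frac\theta{\sqrt2},\qquad\chi\sim\frac{\theta^2}{3\sqrt2},\qquad p_2=p_{SK}-\frac{\theta^5}{72}+O(\theta^6).
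$$

*Proof of (a).* Put $K=\beta^2\chi$, $\omega=q_0+q_1$ and $\Delta=q_0-q_1=\kappa\omega$. The sum and the difference of the two fields are independent Gaussian variables, $U=2h+\beta\sqrt{2\omega}\,g$ and $V=\beta\sqrt{2\Delta}\,g'$. With $D=e^K\cosh U+e^{-K}\cosh V$ we have

$$
\langle S^1+S^2\rangle=\frac{2e^K\sinh U}D,\qquad\langle S^1-S^2\rangle=\frac{2e^{-K}\sinh V}D,
$$

and the covariance of $S^1$ and $S^2$ is $2D^{-2}\sinh2K$. We need a common zero of

$$
f_+=\frac{\mathbb E\langle S^1+S^2\rangle^2}{2\omega}-1,\quad f_-=\frac{\mathbb E\langle S^1-S^2\rangle^2}{2\Delta}-1,\quad f_0=4\beta^2\frac{\sinh2K}{2K}\mathbb ED^{-2}-1.
$$

These functions extend continuously to $\chi=0$ and to $\kappa=0$. At $\kappa=0$,

$$
f_-=4\beta^2e^{-2K}\mathbb ED^{-2}-1.\tag{8}
$$

Let $F_K(U,V)=4\sinh^2U/(\cosh U+e^{-2K}\cosh V)^2$. Then $\langle S^1+S^2\rangle^2=F_K(U,V)$ and $\langle S^1-S^2\rangle^2=F_{-K}(V,U)$. The function $F_K(U,V)$ increases with $K$ and $|U|$ and decreases with $|V|$.

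As $\omega\to0$, the ratio $\mathbb EF_0(U,V)/2\omega$ tends to $\infty$ if $h>0$ and to $\beta^2>1$ if $h=0$, uniformly in $\kappa\in[0,1]$. Hence $f_+>0$ at some small $\omega_0$, for all $\kappa\in[0,1]$ and $\chi\ge0$. At $\omega=2$ we have $f_+<0$.

On the box $[\omega_0,2]\times[0,1]\times[0,2]$ of variables $(\omega,\kappa,\chi)$, consider the vector field $(f_+,f_0,f_-)$, in this order. Adding the field and projecting back onto the box defines a continuous map, which has a fixed point by Brouwer's theorem. At this point a component of the field can be positive only on the corresponding upper face, and negative only on the lower one. Thus $f_+=0$. We exclude the remaining faces.

*If $\chi=\kappa=0$,* then $q_0=q_1=q_{SK}$, and $f_0\le0$ contradicts (3).

*If $\chi=0<\kappa$,* then $f_-\le0\le f_0$. Let $\psi(t)=\mathbb E\tanh(h+\beta\eta^1)\tanh(h+\beta\eta^2)$ for variances $q_0$ and covariance $t$. Its Hermite expansion has nonnegative coefficients and is not affine, so $\psi$ is strictly convex on $[0,q_0]$. This gives the contradiction

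$$
1+f_-=\frac{\psi(q_0)-\psi(q_1)}{q_0-q_1}>\psi'(q_1)=1+f_0.
$$

Hence $\chi>0$ and $f_-\ge0$.

*If $\kappa=0$,* then (8) gives $f_-<f_0\le0$, which is impossible. Hence $\kappa>0$ and $f_0\ge0$. The latter says that $\chi$ is at most the mean covariance, so $\chi\le1$ and $f_-=0$.

*If $\kappa=1$,* then $|U|$ stochastically dominates $|V|$. Therefore $\mathbb EF_K(U,V)>\mathbb EF_{-K}(U,V)\ge\mathbb EF_{-K}(V,U)$, contrary to $f_+=f_-$.

The fixed point is thus interior, and all three functions vanish there.

*Proof of (b).* Let $t_a=\tanh\beta\eta^a$. Then

$$
p_2=p_1(q_0)+\tfrac12\mathbb E\ln(\cosh K+t_1t_2\sinh K)-\tfrac{\beta^2}4\chi(\chi+2q_1).
$$

Set $q_0=q_{SK}+\theta^2w$, $q_1=\theta u$ and $\chi=\theta^2v$, with $(u,v,w)$ in a compact subset of $(0,1)\times\mathbb R^2$. Since $q_{SK}=\theta+O(\theta^2)$ and $p_1''=\theta+O(\theta^2)$ in this range,

$$
p_2-p_{SK}=\tfrac12\theta^5(w^2+v^2)+\tfrac{\beta^2}2\chi\,[\psi(q_1)-q_1]+O(\theta^6).
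$$

Here $\psi(t)=a_1t+a_3t^3+O(t^5)$, with $a_1=\beta^2(\mathbb E\cosh^{-2}\beta\eta^1)^2$ and $a_3=\frac23+O(\theta)$. At $w=0$ we have $\psi(q_0)=q_0$, and $da_1/dq_0=-2+O(\theta)$. Thus $a_1=1-(\frac23+2w)\theta^2+O(\theta^3)$. Completing the squares gives

$$
\frac{p_2-p_{SK}}{\theta^5}=\frac{(w-uv)^2}2+\frac{1-u^2}2\Big(v-\frac u3\Big)^2-\frac{u^2(1-u^2)}{18}+O(\theta),
$$

uniformly. The limit has a strict minimum $-1/72$ at $u=1/\sqrt2$, $v=u/3$, $w=uv$. For small $\theta$ the function $p_2$ has a local minimum nearby. By the exchange symmetry of the replicas, this minimum solves (2). ∎

Near the critical point the new solution raises the free energy above the SK value, in the direction of the exact one. We now repeat this gain on many scales.

## IV. Hierarchically organized replicas

Label $n=d^k$ replicas by the leaves of a tree of depth $k$ and branching $d\ge2$. Let $a\wedge b\in\{0,\dots,k\}$ be the depth of the last common ancestor of $a$ and $b$, and put $n_l=d^{k-l}$. For $0\le r_0\le\dots\le r_k<1$ and $\gamma_0,\dots,\gamma_{k-1}\ge0$, set

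$$
q^{ab}=r_{a\wedge b},\qquad\chi^{ab}=\sum_{l\le a\wedge b}\frac{\gamma_l}{n_l}\quad(a\ne b).\tag{9}
$$

**Theorem 2.** *Assume (3). For every sufficiently large $k$ there is $d_0(k)$ such that, for each $d\ge d_0(k)$, Eqs. (2) with $n=d^k$ have a solution of the form (9) with $0<r_0<\dots<r_k<1$, all $\gamma_l>0$, and*

$$
\frac c{k^2}\le p_n(q,\chi)-P\le\frac C{k^2}.\tag{10}
$$

*As $k\to\infty$, uniformly in $d\ge d_0(k)$, these solutions satisfy $r_k\to q_+$ and*

$$
\sup_{0\le s\le r_k}\Big|\sum_{b:\,q^{ab}\ge s}\chi^{ab}-\int_s^1x(t)\,dt\Big|\to0,\tag{11}
$$

*where the sum includes $b=a$.*

The proof occupies this section and the next.

### A. Limit of large branching

We encode the parameters in a measure, its tail, and the deviation of this tail from Parisi's:

$$
\zeta=\sum_{l<k}\gamma_l\delta_{r_l}+\mathbf 1_{[r_k,1]}\,ds,\qquad Z(s)=\zeta([s,1]),\qquad\rho=Z-Z_*.\tag{12}
$$

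Here $Z_*(s)=\int_s^1x(t)\,dt$. We always assume $Z(0)\le1$ and write $\|\rho\|=\sup|\rho|$.

Starting from $\Phi_k^-(y)=\ln2\cosh y+\beta^2(1-r_k)/2$, define

$$
\begin{aligned}
\Phi_l^+(y)&=\mathbb E\,\Phi_{l+1}^-(y+\beta\sqrt{r_{l+1}-r_l}\,g),\\
\Phi_l^-(y)&=\max_{|u|\le1}\big[\Phi_l^+(y+\beta^2\gamma_lu)-\tfrac12\beta^2\gamma_lu^2\big].
\end{aligned}\tag{13}
$$

These functions are convex and 1-Lipschitz. We define $\mathcal P(\zeta)$ by (4), with $\Phi(0,h)=\mathbb E\Phi_0^-(h+\beta\sqrt{r_0}\,g)$. It is continuous in the parameters. The second line of (13) is the Hopf–Lax semigroup, so coinciding atoms can be merged without changing $\mathcal P$.

**Lemma 1.** *For the matrices (9), $|p_n(q,\chi)-\mathcal P(\zeta)|\le Ck/\sqrt d$.*

*Proof.* Attach an independent field $\sqrt{r_l-r_{l-1}}\,g_v$ to each vertex $v$ of depth $l$, with $r_{-1}=0$. Then $\eta^a$ is the sum of the fields along the path to $a$. If $M_v$ is the mean spin below $v$, then

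$$
\sum_{a\ne b}\chi^{ab}S^aS^b=\sum_{l<k}\gamma_ln_l\sum_{|v|=l}M_v^2+O(n/d).
$$

Let $L_v(y)$ be the logarithm of the partition function of the spins below $v$, divided by $n_l$. It includes the quadratic terms of $v$ and its descendants, the fields of the strict descendants, and a uniform field $y$.

We have $M_v^2/2=\max_u(uM_v-u^2/2)$, and the maximizer takes one of $n_l+1$ values. Hence $L_v(y)$ differs by at most $n_l^{-1}\ln(n_l+1)\le d^{-1/2}$ from

$$
\max_{|u|\le1}\Big[\frac1d\sum_{j=1}^dL_{vj}\big(y+\beta^2\gamma_lu+\beta\sqrt{r_{l+1}-r_l}\,g_{vj}\big)-\tfrac12\beta^2\gamma_lu^2\Big].
$$

With $R_l=\beta^2\sum_{i<l}\gamma_i\le\beta^2$, put

$$
e_l=\sup_y\mathbb E\sup_{|w|\le R_l}\big|L_v(y+w)+\tfrac12\beta^2(1-r_k)-\Phi_l^-(y+w)\big|,
$$

so that $e_k=0$. Since $L_{vj}$ is independent of $g_{vj}$, replacing it by $\Phi^-_{l+1}-\beta^2(1-r_k)/2$ costs at most $e_{l+1}$. The resulting average has independent 1-Lipschitz terms. Its deviation $F(w)$ from its mean satisfies $\mathbb E|F(0)|\le\beta/\sqrt d$ and $\mathbb E|F'(w)|\le1/\sqrt d$. Thus $\mathbb E\sup_{|w|\le\beta^2}|F|\le C/\sqrt d$, and $e_l\le e_{l+1}+C/\sqrt d$.

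For the remaining terms of (1), Eq. (9) gives $\sum_{b\ne a}(\chi^{ab})^2\le1/d$ and $\sum_{b\ne a}\chi^{ab}q^{ab}=\sum_l\gamma_lr_l+O(1/d)$. The diagonal terms contribute

$$
\tfrac{\beta^2}4(1-r_k)^2=\tfrac{\beta^2}2\Big(1-r_k-\int_{r_k}^1s\,ds\Big).
$$

Adding these contributions proves the lemma. ∎

### B. Regularity near the Parisi solution

The maximization in (13) can create corners. We show that it does not when $\rho$ is small.

Stretch each atom into a time interval of length $\gamma_l$. This gives a time $t\in[0,L]$, $L\le2$, a position $s(t)$ and an accumulated mass $z(t)$. The pair $(\dot s,\dot z)$ equals $(1,0)$ on the gaps, $(0,1)$ on the atoms and $(1,1)$ beyond $r_k$. Recursion (13) becomes

$$
\Phi_t+\tfrac{\beta^2}2(\dot s\,\Phi_{yy}+\dot z\,\Phi_y^2)=0,\qquad\Phi(L,y)=\ln2\cosh y.\tag{14}
$$

When $\Phi$ is smooth, let $dX=\beta^2\Phi_y\,dz+\beta\,dW_{s(t)}$ with $X_0=h$, and define $m,G,A,B$ as before. Then $m$ is a martingale that is constant on each atom, so $m$ and $G$ are continuous functions of $s$. On the gaps, Itô's formula gives $G'=\beta^2\mathbb E\Phi_{yy}^2-1$ and $G''=A$.

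**Lemma 2.** *There is $\delta_0>0$, independent of $k$, with the following property. If $\|\rho\|<\delta_0$, then $\Phi$ is smooth in $y$ with bounded derivatives. Away from the atoms, $G,G',A,B$ differ from $G_*,G_*',A_*,B_*$ by at most $C\|\rho\|$.*

*Proof.* Consider a time interval $[t_0,L]$ on which the solution is smooth and $0\le\Phi_{yy}\le2$. For $j\ge3$, the derivative $\partial_y^j\Phi$ solves a linear equation whose zeroth-order coefficient is $j\beta^2\dot z\Phi_{yy}$ and whose source is a polynomial in lower derivatives. The maximum principle and induction bound it by a constant depending only on $\beta$ and $j$.

Let $\hat\rho(t)=z(L)-z(t)-Z_*(s(t))$. Then $|\hat\rho|\le\|\rho\|$ and $d\hat\rho=x\,ds-dz$. Substitute

$$
\Psi=\Phi^*+\tfrac{\beta^2}2\hat\rho\,(\Phi_y^*)^2,\qquad\Phi^*=\Phi^*(s(t),y),
$$

into the left side of (14). The terms without a factor $\hat\rho$ cancel. The remainder $\mathcal R$ and each of its $y$-derivatives are therefore $O(\|\rho\|)$.

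The difference $E=\Phi-\Psi$ vanishes at $t=L$ and solves

$$
E_t+\tfrac{\beta^2}2\big(\dot sE_{yy}+\dot z(\Phi_y+\Psi_y)E_y\big)=-\mathcal R.
$$

Differentiating and using the maximum principle again, we obtain

$$
|\partial_y^j(\Phi-\Phi^*)|\le C\|\rho\|,\qquad j=1,2,3.\tag{15}
$$

For small $\delta_0$ this improves the assumed bound to $\Phi_{yy}\le3/2$. The smooth solution then continues below $t_0$, by the heat flow on a gap and by characteristics on an atom. Hence (15) holds on all of $[0,L]$.

Finally, drive both diffusions by the same $W$. Then

$$
X_t-X^*_{s(t)}=\beta^2\int_0^t(m-m^*)\,dz-\beta^2\int_0^tm^*\,d\hat\rho.
$$

Since $m^*$ is a martingale bounded by one, integration by parts bounds the last integral by $3\|\rho\|$ in $L^2$. Also $|m-m^*|\le C\|\rho\|+|X-X^*|$. Gronwall's inequality gives $\|X-X^*\|_{L^2}\le C\|\rho\|$. Together with (15), this proves the estimates. ∎

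### C. Bounds on the free energy

For $\zeta_*$ and for every measure (12), any progressively measurable control with $|u|\le1$ satisfies

$$
\Phi(0,h)\ge\mathbb E\Big[\ln2\cosh\Big(h+\beta W_1+\beta^2\!\int u\,d\zeta\Big)-\frac{\beta^2}2\int u^2d\zeta\Big].
$$

Equality holds for $u=m$ when $\Phi$ is smooth. For $\zeta_*$ this is the representation of Auffinger and Chen [17]. For (12) it follows step by step from (13), with Itô's formula on $[r_k,1]$.

Suppose that $\zeta$ has a smooth $\Phi$, and use its martingale $m$ as a control for another measure $\zeta'$. Let $X_1$ be the final value of its diffusion, and put $Y=\beta^2\int m\,d(\zeta'-\zeta)$. Then $|Y|\le2\beta^2$, so

$$
\ln\cosh(X_1+Y)\ge\ln\cosh X_1+Ym_1+cY^2\cosh^{-2}X_1.
$$

Since $\mathbb E\,m_1m_s=\mathbb E\,m_s^2$, we obtain

$$
\mathcal P(\zeta')-\mathcal P(\zeta)\ge\frac{\beta^2}2\int G\,d(\zeta'-\zeta)+c\,\mathbb E\frac{Y^2}{\cosh^2X_1}.\tag{16}
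$$

**Lemma 3.** *(a) If $r_k\le q_++\epsilon$ and $Z(s)\le1-s$ for all $s$, then*

$$
\mathcal P(\zeta)-P\ge c\,\mathcal V,\qquad\mathcal V:=(m_0^*)^2\rho(0)^2+\int_0^1\rho^2ds\ge\frac c{k^2}.
$$

*(b) Let $\zeta_k$ have $r_l=q_-+l(q_+-q_-)/k$ and $\gamma_l=\int_{r_l}^{r_{l+1}}x\,ds$. Then $Z\le Z_*$, and $\mathcal P(\zeta_k)\le P+C/k^2$ for large $k$.*

*Proof.* (a) Apply (16) with $\zeta_*$ as the reference measure. The linear term is nonnegative, because

$$
\int G_*\,d(\zeta-\zeta_*)=\int_{[0,q_-]}G_*\,d\zeta+\int_{q_+}^{q_++\epsilon}G_*'\,\rho\,ds,
$$

and both $G_*'$ and $\rho$ are nonpositive in the last integral.

Next, $Y=\beta^2[m_0^*\rho(0)+\int\rho\,dm^*]$. The Itô isometry gives $\mathbb EY^2\ge c\mathcal V$, and Burkholder's inequality gives $\mathbb EY^4\le C\mathcal V^2$. By Hölder's inequality,

$$
\mathbb EY^2\le\big(\mathbb EY^2\cosh^{-2}X_1^*\big)^{1/2}(\mathbb EY^4)^{1/4}(\mathbb E\cosh^4X_1^*)^{1/4}.
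$$

The last term of (16) is therefore at least $c\mathcal V$.

To bound $\mathcal V$, fix a closed interval inside $(q_-,q_+)$. On it $c\le x\le1-c$. The points $r_l$ divide it into at most $k+2$ pieces, on each of which $\rho'=x$ or $\rho'=x-1$. A piece of length $\ell$ contributes at least $c^2\ell^3/12$ to $\int\rho^2$. Summing gives $\mathcal V\ge c/k^2$.

(b) Here $-1/k\le\rho\le0$, and $\rho$ vanishes outside $(q_-,q_+)$. On this interval $G_*'=0$, so $|G'|\le C/k$ by Lemma 2. With $\zeta_k$ as the reference measure, (16) gives

$$
\mathcal P(\zeta_k)-P\le\frac{\beta^2}2\int G'\rho\,ds\le\frac C{k^2}.\qquad∎
$$

## V. Stationary solutions

The functional (1) is unbounded below, and a good trial point need not be close to a stationary one. We therefore minimize under constraints and then show that none of them is active.

### A. Constrained minimization

By (6), (7) and Lemma 2, we can fix $0<\delta<\min(\epsilon,\delta_0/2)$ such that $\|\rho\|\le2\delta$ implies

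$$
\sup_IA<\inf_IB\quad\text{for the intervals in (6)},\qquad G(q_++\epsilon)<0.\tag{17}
$$

Introduce the barrier

$$
\bar Z(s)=\min\{1-s,\ Z_*(s)+\delta+(\delta-s)_+\}.
$$

It is nonincreasing, lies between $Z_*$ and $Z_*+2\delta$, and strictly exceeds $Z_*$ on $[0,q_+)$. It equals $1-s$ on $[q_+-\delta,1]$ and has slope at most $-1$ on $[0,\delta]$.

Let $\mathcal C_k$ be the compact set of parameters with $q_+-\delta\le r_k\le q_++\epsilon$ and

$$
Z_l:=\sum_{l\le i<k}\gamma_i+1-r_k\le\bar Z(r_l),\qquad l=0,\dots,k-1.\tag{18}
$$

These conditions amount to $Z\le\bar Z$. We also put $Z_k=1-r_k=\bar Z(r_k)$. The minima $P_k=\min_{\mathcal C_k}\mathcal P$ are nonincreasing in $k$. Since $\zeta_k\in\mathcal C_k$, Lemma 3 gives, for large $k$,

$$
c/k^2\le P_k-P\le C/k^2,\tag{19}
$$

and $\mathcal V\le C/k^2$ for every minimizer.

The function $Z$ is monotone and $Z_*$ is 1-Lipschitz. A positive value of $\rho$ therefore persists to the left, and a negative value persists to the right. Consequently, uniformly over the minimizers as $k\to\infty$,

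$$
\inf\rho\to0,\qquad\sup_{[s_0,1]}|\rho|\to0\quad\text{for each }s_0>0.\tag{20}
$$

If $h>0$, then $m_0^*>0$, so $\rho(0)\to0$. As $\rho(s)\le\rho(0)+s$, this gives $\|\rho\|\to0$. For either value of $h$ and large $k$, we have $\|\rho\|\le2\delta$ and $r_k>q_+-\delta$.

Call $k$ *strict* if $P_k<P_{k-1}$. By (19) there are infinitely many strict $k$. For these, every minimizer has

$$
\gamma_l>0\ \text{ for all }l,\qquad0<r_0<\dots<r_k.\tag{21}
$$

Otherwise we could delete an empty atom, merge two atoms, or delete an atom at zero. Each operation leads into $\mathcal C_{k-1}$ without increasing $\mathcal P$, the last one because $\Phi_0^-\ge\Phi_0^+$. The case $r_{k-1}=r_k$ is included, since (18) then forces $\gamma_{k-1}=0$.

### B. Release of the constraints

We need the first derivatives of $\mathcal P$ in the smooth regime. Linearizing (14) shows that a perturbation of $\Phi$ at any time changes $\Phi(0,h)$ by its expectation along $X$.

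Let $w_l^-$ and $w_l^+$ be the values of $\Phi_{yy}$ along $X$ at the beginning and the end of atom $l$. On an atom $\dot w=-\beta^2w^2$, so

$$
w_l^--w_l^+=\beta^2\gamma_l\,w_l^-w_l^+\ge0.
$$

Increasing $r_l$ transfers heat flow from after the atom to before it, which changes $\Phi(0,h)$ at the rate $\frac{\beta^2}2\mathbb E(w_l^--w_l^+)$. The other derivatives are read off directly from (13). Including the linear term of (4), we find for $l<k$

$$
\frac{\partial\mathcal P}{\partial\gamma_l}=\frac{\beta^2}2G(r_l),\quad\frac{\partial\mathcal P}{\partial r_l}=\frac{\beta^2\gamma_l}2\big(\beta^2\mathbb E\,w_l^-w_l^+-1\big),\quad\frac{\partial\mathcal P}{\partial r_k}=-\frac{\beta^2}2G(r_k).\tag{22}
$$

**Lemma 4.** *Take a minimizer for a large strict $k$, and let $[r_l,r_{l+1}]$ lie in one of the intervals in (6). Suppose that either $l+1=k$ or inequality (18) is strict at $l+1$. Then $\gamma_l<r_{l+1}-r_l$.*

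*Proof.* Decreasing $r_l$ preserves (18). Hence $\partial\mathcal P/\partial r_l\le0$, which gives

$$
0\ge G'(r_l+)+\beta^4\gamma_l\,\mathbb E\,w_l^-(w_l^+)^2\ge G'(r_l+)+\tfrac12\gamma_lB(r_l+).
$$

If $l+1<k$, we may move a little mass from atom $l$ to atom $l+1$. If $l+1=k$, we may decrease $\gamma_l$ and $r_k$ by the same amount. In both cases (22) gives $G(r_{l+1})\ge G(r_l)$. Since $G''=A$ on the gap,

$$
0\le G'(r_l+)+\tfrac12(r_{l+1}-r_l)\sup_IA.
$$

The two inequalities and (17) prove the claim. ∎

**Lemma 5.** *For all large $k$, every minimizer lies in the interior of $\mathcal C_k\subset\mathbb R^{2k+1}$. Uniformly over the minimizers, $\|\rho\|\to0$ and $r_k\to q_+$.*

*Proof.* First let $k$ be large and strict. Suppose that (18) is an equality for some $l$, and take the largest such $l$. Then $\rho(r_l)=\bar Z(r_l)-Z_*(r_l)$. By (20) and the remark following it, either $r_l>q_+-\delta$, or $h=0$ and $r_l<\delta/2$. In the second case $Z_*$ is strictly decreasing, so (20) forces an atom in $(\delta/2,\delta)$, and $r_{l+1}<\delta$.

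In both cases Lemma 4 applies, and $\bar Z$ has slope at most $-1$ on the gap. This is a contradiction, because

$$
\gamma_l=Z_l-Z_{l+1}\ge\bar Z(r_l)-\bar Z(r_{l+1})\ge r_{l+1}-r_l.
$$

All inequalities (18) are therefore strict. We may now decrease $r_k$ alone, so $G(r_k)\ge0$. By (17), $r_k<q_++\epsilon$. Together with (21) and $r_k>q_+-\delta$, this shows that the minimizer is interior.

At an interior minimizer $G(r_{k-1})=G(r_k)=0$. On the last gap $G''=A>0$, since $X$ has a positive density and $\Phi_{yyy}$ does not vanish identically. Thus $G<0$ inside this gap. Adding a small atom just below $r_k$ respects the constraints and, by (22), lowers $\mathcal P$. Hence $k+1$ is strict, and by induction all large $k$ are strict.

It remains to prove the limits. Let $h=0$ and fix $0<s_0<\delta$. For large $k$ there is an atom in $(s_0/2,s_0)$. Lemma 4 then applies to every atom below $s_0/2$ and bounds their total mass by $s_0$. With (20), and $s_0$ arbitrary, this gives $\|\rho\|\to0$, as we already know for $h>0$.

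Now $\rho(r_k)=\int_{r_k}^1(1-x)\,ds\to0$ gives $\liminf r_k\ge q_+$. Lemma 2 and $G(r_k)=0$ give $G_*(r_k)\to0$, so $\limsup r_k\le q_+$ by (7). ∎

### C. Return to finite $n$

*Proof of Theorem 2.* Fix a large $k$ and minimize $p_n$ over the matrices (9) with parameters in $\mathcal C_k$. By Lemma 1, $p_n\to\mathcal P$ uniformly as $d\to\infty$. The minimizers of $p_n$ therefore approach the compact set of minimizers of $\mathcal P$. By Lemma 5 they are interior for $d\ge d_0(k)$. There $q\succeq(r_k-r_{k-1})\mathbb 1$ is positive definite, so $p_n$ is differentiable in all its variables.

The function $p_n$ is invariant under automorphisms of the tree. The invariant values of $q$ and of the off-diagonal part of $\chi$ form precisely the linear space parametrized by (9). At our minimizer the full gradient lies in this space by symmetry, and it is orthogonal to this space by minimality. It therefore vanishes, and (2) holds.

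After enlarging $d_0(k)$, Eq. (19) gives (10). For $0\le s\le r_k$, Eq. (9) gives

$$
\sum_{b:\,q^{ab}\ge s}\chi^{ab}=Z(s)+O(1/d).
$$

Since $\|\rho\|$ is continuous in the parameters on the region (21), Lemma 5 yields (11) and $r_k\to q_+$. ∎

## VI. Interpretation of the order parameters

### A. A variational principle

The functional (1) has a direct thermodynamic meaning. It bounds the pressure of $n$ copies whose spin overlaps are held at $Q=q+\chi$.

Call $(q,\chi)$ *admissible* if $q$ is positive semidefinite, the off-diagonal entries of $Q$ lie in $[q_-,q_+]$, and $Q^{ab}\ge\min(Q^{ac},Q^{cb})$ for all $a,b,c$.

**Theorem 3.** *Under (3), $P$ is the infimum of $p_n(q,\chi)$ over all integers $n\ge1$ and all admissible pairs. For large $k$, an error of at most $C/k^2$ is attained with $n=k^{6k}$.*

*Proof.* Take $\zeta_k$ from Lemma 3(b) and $d=k^6$. The off-diagonal entries of $Q$ increase with $a\wedge b$ and lie in $[q_-,r_{k-1}+1/d]$, so the pair is admissible for large $k$. Lemmas 1 and 3 give $p_n\le P+C/k^2$.

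It remains to show that $p_n\ge P$ for every admissible pair. Let $R$ be the overlap matrix of $n$ configurations. Let $\varphi_N$ be $N^{-1}\mathbb E\ln$ of their joint partition function, restricted to $\max|R^{ab}-Q^{ab}|<\tau$.

We first check that $\varphi_N\to nP$. Add $\lambda$ times an independent mixed $p$-spin Hamiltonian containing every $p\ge2$. This changes both $\varphi_N$ and $P$ by $O(\lambda^2)$. In the perturbed model the overlap array converges in law to that of the Ruelle cascade of its Parisi measure (Ref. [20], Sec. 3.7).

As $\lambda\to0$, that measure converges weakly to $dx$, by continuity of the functional and uniqueness of the minimizer. For small $\lambda$ it thus charges any prescribed neighborhoods of the off-diagonal entries of $Q$. The cascade is a monotone time change of the Bolthausen–Sznitman coalescent [21], in which every merger has a positive rate. The restriction on $R$ therefore has mean Gibbs probability bounded away from zero. By Gaussian concentration it does not change the limiting pressure. Letting $\lambda\to0$ gives $\varphi_N\to nP$.

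Now use the replica-symmetric case of Guerra's interpolation [3]. Multiply the SK couplings by $\sqrt t$ and add the term $\beta\sqrt{1-t}\sum_{i,a}\eta_i^a\sigma_i^a$, with independent copies $\eta_i$ of $\eta$. The derivative in $t$ is

$$
\tfrac{\beta^2}4\mathbb E\big\langle\|R-q\|_F^2-\|R'-q\|_F^2\big\rangle+o(1)\le\tfrac{\beta^2}4\operatorname{Tr}\chi^2+O(\tau)+o(1),
$$

where $R'$ is the overlap matrix between two independent $n$-tuples.

At $t=0$, insert the factor $\exp[\frac12N\beta^2\operatorname{Tr}\chi(R-Q)]=e^{O(N\tau)}$ and drop the restriction. The sum factorizes over the sites, and we obtain $\varphi_N\le np_n+O(\tau)+o(1)$. Let $N\to\infty$ and then $\tau\to0$. ∎

### B. Roles of the two matrices

The sum in (11), multiplied by $\beta$, is the mean local response of replica $a$ to a field acting on all replicas whose overlap with $a$ is at least $s$. Parisi's function is thus a density of susceptibility. The replicas at overlap between $s$ and $s+ds$ carry a total overlap susceptibility $x(s)\,ds$. This is a static form of Sompolinsky's anomalous response [8], and it supports the importance that Ref. [5] attaches to $\chi^{ab}$.

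The hierarchy must, however, be present in $q^{ab}$ as well, at least at zero field and low temperature.

**Proposition.** *Let $h=0$. Every solution with all $q^{ab}$ equal, whatever $n$ and $\chi$ are, satisfies $p_n\ge\beta\sqrt{2/\pi}-2\beta^{2/3}$.*

*Proof.* Write $q^{ab}=1-y^2$ with $0\le y\le1$, so that $\eta^a=\sqrt{1-y^2}\,g$. The mean magnetization $\bar m=n^{-1}\sum_a\langle S^a\rangle$ is odd and nondecreasing in $g$, and $\mathbb E\bar m^2=1-y^2$. Hence $\mathbb E(1-|\bar m|)^2\le y^2$, and $\mathbb E\,g\bar m\ge\sqrt{2/\pi}-y$.

Dropping the nonnegative entropy in (1) and using (2), we find

$$
p_n\ge\beta\sqrt{1-y^2}\,\mathbb E\,g\bar m+\frac{\beta^2}{4n}\operatorname{Tr}\chi^2\ge\beta\sqrt{2/\pi}-2\beta y+\frac{\beta^2y^4}4.
$$

Minimizing over $y$ gives the claim. ∎

The exact limit of $P/\beta$ as $\beta\to\infty$ is about $0.763$ [2–4], below $\sqrt{2/\pi}\approx0.798$. At low temperature, solutions with constant $q^{ab}$ therefore stay away from $P$, uniformly in $n$.

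### C. Thermodynamic homogeneity

Reference [5] requires the free energy per replica to be independent of $n$. This can be achieved asymptotically along all integers.

**Corollary.** *Under (3) there are solutions, one for each $n\ge1$, with $p_n\to P$.*

*Proof.* Two solutions can be joined by setting $\chi^{ab}=0$ between them. The map $q\mapsto(\mathbb E\langle S^a\rangle\langle S^b\rangle)$ is then continuous and preserves the compact convex set of positive semidefinite matrices with the two given diagonal blocks. A Brouwer fixed point is a solution, and $np_n$ is additive under this operation.

Join as many copies as possible of a solution from Theorem 2, and fill the remaining places with SK solutions. This gives $\limsup_n|p_n-P|\le C/k^2$. Now let $k$ grow slowly with $n$. ∎

## VII. Conclusions

The mean-field equations for an integer number of real replicas contain the exact free energy of the SK model as a limit of their solutions, at every positive temperature in the spin-glass phase. Neither analytic continuation nor a hierarchical average over the disorder appears in these equations. The solutions have split overlaps together with positive overlap susceptibilities, a combination that occurs already for two replicas.

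Our argument uses the Parisi formula and property (L), so it is not an independent derivation of that formula. It gives no explicit bound on the branching $d_0(k)$ needed for exact stationarity. We also make no claim that the solutions are stable at finite $n$. At infinite branching, Lemmas 2 and 5 show that the stability parameter $1-\beta^2\mathbb E\Phi_{yy}^2$ tends to zero uniformly on $[q_-,q_+]$ as $k\to\infty$, which is the marginality of the Parisi solution.
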